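# A SUBEXPONENTIAL ALGORITHM FOR SPATIAL MAXIMUM ENTROPY SAMPLING

Claude

*Autonomous unpublished manuscript*

We consider maximum entropy sampling when the covariance matrix comes from a spatial model. There are $n$ sites, placed arbitrarily at distinct points of an integer grid of side $\Delta$ in a fixed dimension $d$. The correlation function may be any scale mixture of Gaussians, such as an exponential, Matérn, Gaussian or rational quadratic function. We show that $k$ stations can be added to a network, or removed from it, with total entropy within $\varepsilon$ of the optimum, in deterministic time $\exp(O(k^{1-1/d}L^{4d+3}))$. Here $L=\log(n\Delta\kappa/\varepsilon)$, and $\kappa$ bounds the ratio of the largest variance to the least eigenvalue. A unique optimum is found and verified within the same bound, with its margin over the runner-up in place of $\varepsilon$. Under the Exponential Time Hypothesis, the exponent $1-1/d$ cannot be lowered for $d\ge2$, and the dependence on $\varepsilon$ cannot be removed. The algorithm also optimizes mutual information and total prediction variance to within $\varepsilon$.

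---

A monitoring network observes a random field at a limited number of stations. If the field is Gaussian, with covariance matrix $A$ on the candidate sites, then the entropy of the observations at a set $D$ of sites is an increasing affine function of $\log\det A[D]$. Shewry and Wynn (1987) proposed maximizing this quantity. Ko, Lee and Queyranne (1995) proved that the problem is NP-hard. They argued that the cost of environmental networks nevertheless justifies seeking true optima, and they gave a branch-and-bound algorithm for the purpose.

Later work has produced much stronger bounds for use in branch-and-bound (see Anstreicher 2020, Li and Xie 2020, and the book of Fampa and Lee 2022), but these methods carry no subexponential guarantee. Nikolov (2015) gave a polynomial-time algorithm that loses at most a constant amount of entropy per station. Exact polynomial-time algorithms are known when $A$ or its inverse is tridiagonal, or is supported on a spider with a bounded number of legs (Al-Thani and Lee 2023, Fampa and Lee 2026). The matrices of planar networks have neither form. They are dense, and so are their inverses.

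We ask whether the geometry of the motivating application makes it fundamentally easier than enumeration, even when the total error must be very small. For a broad class of standard covariance models, the answer is yes. Consider planar instances in which $\Delta$, $\kappa$ and $1/\varepsilon$ are polynomial in $n$. Enumeration takes exponential time when $k$ is a fixed fraction of the number of eligible sites. Our algorithm takes time $2^{\sqrt n\,\mathrm{polylog}\,n}$, and time $2^{o(\sqrt n)}$ is impossible under the Exponential Time Hypothesis (ETH). We know of no earlier subexponential algorithm at this accuracy, even for the exponential covariance in the plane.

The exponent $1-1/d$ is familiar from geometric packing problems (Marx and Sidiropoulos 2014, de Berg et al. 2018), in which distant objects do not interact. In our problem all stations interact, and the interaction of two stations depends on which others are chosen. A natural approach is dynamic programming over regions, in which a partial design is summarized by the conditional covariance that it leaves outside its region. Mahalanabis and Štefankovič (2012) used rounded matrices in this way for Markov random fields of bounded treewidth. However, a separator of size $w$ gives a matrix with about $w^2$ entries. In the plane $w$ is about $\sqrt n$, so rounding the entries gains nothing over enumeration.

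Our main observation is that the summaries which actually occur have only $w$ degrees of freedom, up to logarithmic factors. The reason is that, for every design $D$, the blocks of $A[D]^{-1}$ between well-separated sets have small numerical rank. This is the hierarchical matrix property of Hackbusch (1999). It was proved for inverses of finite element matrices by Bebendorf and Hackbusch (2003). Angleitner, Faustmann and Melenk (2021) proved it for inverse kernel matrices of polyharmonic splines and of Matérn functions of integer Sobolev order. Related compression results are due to Schäfer, Sullivan and Owhadi (2017) and Harbrecht et al. (2022). We need the property uniformly over all Gaussian mixtures and all designs, and we give a direct proof.

Section 1 describes the model. In Section 2 we state the results and prove the lower bounds. Section 3 establishes the rank bound, and Section 4 uses it to count summaries. The algorithm is in Section 5.

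## 1. DEFINITIONS AND NOTATION

Let $N=\{1,\dots,n\}$ with $n\ge2$. For a matrix $M$, we write $M[X,Y]$ for the submatrix with rows $X$ and columns $Y$, and $M[X]=M[X,X]$. Thus $M[X]^{-1}$ is the inverse of a submatrix, while $M^{-1}[X]$ is a submatrix of the inverse. The spectral norm is $\|M\|$, and $|x|$ is the Euclidean norm. We write $\operatorname{rank}_\eta M$ for the least rank of a matrix within $\eta$ of $M$ in spectral norm. Logarithms are natural unless marked otherwise.

For $z\in\mathbf R^d$ and $0<t<\infty$, let $g_t(z)=\exp(-|z|^2/t^2)$. Let $g_\infty=1$, and let $g_0$ be the indicator of $z=0$. A *Gaussian mixture* is a function $\varphi=\int g_t\,d\mu(t)$, where $\mu$ is a probability measure on $[0,\infty]$. By a theorem of Schoenberg (1938), every continuous isotropic correlation function that is valid in all dimensions has this form.

We call $A$ *spatial*, with sites $x_1,\dots,x_n\in\mathbf R^d$ and $q$ components, if

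$$A_{ij}=\nu_i\,\mathbf 1[i=j]+\sum_{l=1}^q a_{li}\,a_{lj}\,\varphi_l(x_i-x_j),\tag{1}$$

where $\nu_i\ge0$, the $a_{li}$ are arbitrary real numbers, and the $\varphi_l$ are Gaussian mixtures. The model allows unequal variances, measurement errors that vary by station, and random regression terms. Because the sites are arbitrary, it also includes the deformation model of Sampson and Guttorp (1992), read in the deformed coordinates. Principal submatrices of a spatial matrix are spatial.

The numbers $d$ and $q$ are fixed, and constants in $O(\cdot)$ depend only on them. We take $A$ positive definite and scaled so that

$$A_{ii}\le1\quad(i\in N),\qquad\lambda_{\min}(A)\ge1/\kappa.\tag{2}$$

Then $\kappa\ge1$, $\|A\|\le n$, and $\sum_l a_{li}^2\le1$ for every $i$.

Following Ko, Lee and Queyranne, for disjoint sets $F$ and $E$ we write

$$B(F,E)=A[E]-A[E,F]\,A[F]^{-1}A[F,E]$$

for the conditional covariance of $E$ given $F$. We use the standard identities

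$$\det A[F\cup E]=\det A[F]\,\det B(F,E),\qquad B(F,E)^{-1}=\big(A[F\cup E]^{-1}\big)[E].\tag{3}$$

A *spatial instance* consists of:

- a spatial matrix $A$ satisfying (2), whose sites are distinct points of $\{0,\dots,\Delta-1\}^d$, where $\Delta\ge2$ is a power of two;
- a set $F\subseteq N$ of $f$ forced sites, and a design size $s$ with $f<s<n$;
- an accuracy $0<\varepsilon\le1/2$.

A *design* is a set $D$ with $F\subseteq D\subseteq N$ and $|D|=s$. Its *entropy* is $\log\det A[D]$. We put

$$k=\min\{s-f,\;n-s\},\qquad L=\log(n\Delta\kappa/\varepsilon).$$

An algorithm receives the sites, $F$, $s$, $\kappa$, $\varepsilon$, and the entries of $A$ to $O(L)$ binary places. It is not given the decomposition (1). Rational sites can be made integral by a change of scale, which preserves the class of Gaussian mixtures.

The parameter $\kappa$ is polynomial in $n$ in common situations. One is $\min_i\nu_i\ge n^{-O(1)}$. Another is a noise-free Matérn correlation matrix of fixed smoothness and range $1\le t\le n^{O(1)}$. Indeed, for distinct integer sites, Parseval's identity shows that $\lambda_{\min}(A)$ is at least $(2\pi)^d$ times the minimum of the spectral density on $[-\pi,\pi]^d$. That density is a constant multiple of $t^d(1+t^2|\xi|^2)^{-\alpha}$ for a fixed $\alpha$.

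## 2. COMPLEXITY

**Theorem 1.** *Fix $d$ and $q$. Given a spatial instance, each of the following problems can be solved to within additive error $\varepsilon$ by a deterministic algorithm in time*

$$\exp\!\big(O(k^{1-1/d}L^{4d+3})\big).\tag{4}$$

i. *Maximize, or minimize, the entropy of a design $D$.*

ii. *Maximize the mutual information $\frac12\big(\log\det A[D]+\log\det A[N\setminus D]-\log\det A\big)$.*

iii. *Minimize the total prediction variance $\operatorname{tr}B(D,N\setminus D)$.*

The error refers to the whole design, so in part i the determinant is within a factor $e^{\varepsilon}$ of the optimum. The criterion in part ii is that of Caselton and Zidek (1984) and Krause, Singh and Guestrin (2008). For $d=1$ and $L=O(\log n)$, the bound (4) is quasi-polynomial. We prove Theorem 1 in Section 5. It has the following consequence for exact solution.

**Corollary.** *Consider a spatial instance whose entries are available to any requested precision.*

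i. *Suppose that one design exceeds all others in entropy by at least $\gamma$, where $0<\gamma\le1/2$. Then, without knowledge of $\gamma$, it can be found and verified to be optimal in time (4) with $\varepsilon=\gamma$.*

ii. *Let $u_1,\dots,u_n$ be independent and uniform on $[-\zeta,0]$, where $0<\zeta\le1/2$. Multiply row and column $i$ of $A$ by $e^{u_i/2}$. With probability at least $1-1/n$, the maximum entropy design for the resulting matrix is found exactly in time (4) with $\varepsilon=\zeta$.*

**Proof.** For $\varepsilon=1/2,1/4,\dots$, compute an $\varepsilon$-optimal design $D$. For each $i\in D\setminus F$, also compute an $\varepsilon$-optimal design $D_i$ among those that omit $i$. Evaluate these entropies to within $\varepsilon/4$, and stop if $D$ beats every $D_i$ by at least $2\varepsilon$. Every other design omits some such $i$, so on stopping $D$ is optimal. The procedure stops once $\varepsilon\le\gamma/3$. This proves part i.

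Part ii is the isolation argument of Mulmuley, Vazirani and Vazirani (1987); see also Beier and Vöcking (2006). The perturbed matrix is spatial and satisfies (2) with $2\kappa$ in place of $\kappa$. Fix $i\notin F$ and all $u_j$ with $j\ne i$. The best entropy with $i$, minus the best entropy without $i$, equals $u_i$ plus a constant. It therefore lies in $(-\gamma,\gamma)$ with probability at most $2\gamma/\zeta$. If the two best designs differ in entropy by less than $\gamma$, this happens for some $i$. Take $\gamma=\zeta/(2n^2)$ and apply part i. ∎

The next theorem shows that the form of (4) is essentially forced. ETH asserts that, for some $c>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{cv})$ (see Impagliazzo, Paturi and Zane 2001).

**Theorem 2.** *Assume ETH, and consider maximizing entropy to within $\varepsilon$ on spatial instances with $F=\emptyset$ and $q=1$.*

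i. *For fixed $d\ge2$, no algorithm runs in time $2^{o(n^{1-1/d})}$. This holds even if $A$ is an exponential correlation matrix, $\kappa=2$, $\Delta=O(n)$ and $\varepsilon\ge n^{-O(1)}$. The same is true for Gaussian correlation matrices.*

ii. *If $\varepsilon$ may be as small as $2^{-O(n)}$, then no algorithm runs in time $2^{o(n)}$, even if $d=1$, $\kappa=6$ and $\Delta=O(n)$.*

**Proof.** The *augmented grid* is the usual grid graph on $\mathbf Z^d$ with additional edges from $z$ to $z+(1,1,0,\dots,0)$. De Berg et al. (2018) prove that, under ETH, the stable set problem on $n$-vertex induced subgraphs of the augmented grid has no $2^{o(n^{1-1/d})}$ algorithm. Their reduction supplies the coordinates of the vertices. By translating components, we may assume that the graph lies in a box of side $O(n)$.

Place vertex $z$ at the site $(8z_1-4z_2,\,7z_2,\,8z_3,\dots,8z_d)$, and translate the sites into the nonnegative orthant. Adjacent vertices are at squared distance 64 or 65. Other pairs are at squared distance at least 128. Let $p=1$ for the exponential correlation and $p=2$ for the Gaussian, and put

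$$A_{ij}=(2n)^{-|x_i-x_j|^p},\qquad\theta=(2n)^{-65^{p/2}}.$$

Then $\|A-I\|\le1/2$. The entries for adjacent pairs are at least $\theta$, and the other off-diagonal entries are at most $\theta/(2n)$.

If $D$ contains an edge, Fischer's inequality gives $\det A[D]\le1-\theta^2$, so the entropy is at most $-\theta^2$. If $D$ is stable, apply $\log(1+y)\ge y-y^2$, valid for $|y|\le1/2$, to the eigenvalues of $A[D]-I$. This shows that the entropy is at least $-\operatorname{tr}\big((A[D]-I)^2\big)\ge-\theta^2/4$. So with $\varepsilon=\theta^2/2$, the algorithm returns a stable set of size $s$ whenever one exists. This proves part i.

For part ii we use a subset sum construction in the spirit of Ohsaka (2024). Under ETH, SUBSET SUM with $n$ positive integers of $O(n)$ bits has no $2^{o(n)}$ algorithm. This follows from the textbook reduction from 3-SAT and the sparsification lemma of Impagliazzo, Paturi and Zane. Divide the integers and the target by the sum $W$ of the integers, obtaining $u_1,\dots,u_n$ and $u^*\in(0,1)$. Let

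$$\nu_i=\exp\!\big(-u_i/(1+u^*)\big),\qquad a_i=\sqrt{\nu_iu_i},\qquad A'=\operatorname{diag}(\nu)+aa^T.$$

The matrix $A'/2$ is spatial, with $\varphi=g_\infty$ and sites $0,\dots,n-1$. It satisfies (2) with $\kappa=6$. Moreover,

$$\log\det A'[D]=\psi\Big(\sum_{i\in D}u_i\Big),\qquad\text{where }\ \psi(u)=\log(1+u)-\frac{u}{1+u^*}.$$

We have $\psi'(u^*)=0$ and $\psi''\le-1/4$ on $[0,1]$. Hence a set that misses the target has value at most $\psi(u^*)-1/(8W^2)$. Solving for every $s$ with $\varepsilon=1/(16W^2)$ decides the SUBSET SUM instance. ∎

## 3. A BOUND ON RANKS

In this section $A$ is spatial and satisfies (2), but its sites need not be distinct or integral. The diameter of an index set, and the distance between two index sets, refer to their sites in the maximum norm. A pair $(X,Y)$ is *separated* if, for some $\rho>0$,

$$\operatorname{diam}X\le\rho\le\operatorname{dist}(X,Y).$$

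There is no restriction on the diameter of $Y$.

**Proposition 1.** *Let $(X,Y)$ be separated, and let $0<\eta\le1/2$. Each of the following matrices has $\operatorname{rank}_\eta$ at most $O(\log^{2d}(n\kappa/\eta))$:*

i. $A[X,Y]$;

ii. $A^{-1}[X,Y]$;

iii. $B(F,N\setminus F)[X,Y]$, *for any $F$ disjoint from $X\cup Y$.*

We split the covariance into a short-range part and a smooth part, an idea that goes back to Ewald (1921). Given $\rho>0$, $\ell\ge1$ and $\sigma>0$, put $t_0=\rho\,\ell^{-3/2}$ and write

$$A+\sigma I=K+H.$$

Here $H$ is the sum over $l$ in (1), with each mixing measure restricted to $(t_0,\infty]$. The matrix $K$ contains the rest, namely $\sigma I$, the terms $\nu_i$, and the scales $t\le t_0$. Thus $K\succeq\sigma I$ and $\|H\|\le n$.

The first lemma says that $K^{-1}$ is also of short range, even for very small $\sigma$. Its proof uses the exponential conjugation of Combes and Thomas (1973).

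**Lemma 1.** *Suppose that $6ne^{-2\ell}\le\sigma$. If $|x_i-x_j|\ge\rho$, then $|(K^{-1})_{ij}|\le2e^{-\ell}/\sigma$.*

**Proof.** Let $\alpha=\ell/\rho$, so that $\alpha^2t_0^2=1/\ell$. Let $u$ be a unit vector, and let $W=\operatorname{diag}(e^{\alpha u\cdot x_i})$. For $0<t\le t_0$, let $\xi$ be a centered normal vector with covariance $2t^{-2}I$. Then $g_t(z)=\mathbb E\,e^{\iota\xi\cdot z}$, where $\iota^2=-1$. Completing the square gives

$$e^{\alpha u\cdot z}g_t(z)=e^{\alpha^2t^2/4}\,g_t(z-\alpha t^2u/2).$$

Put $\vartheta=\alpha t^2\,\xi\cdot u/2$. For a real vector $c$, taking real parts gives

$$\sum_{i,j}c_ic_j\,e^{\alpha u\cdot(x_i-x_j)}g_t(x_i-x_j)=e^{\alpha^2t^2/4}\;\mathbb E\Big[\Big|\sum_jc_je^{\iota\xi\cdot x_j}\Big|^2\cos\vartheta\Big].\tag{5}$$

The variable $\vartheta$ is centered normal with variance $\alpha^2t^2/2\le1/(2\ell)$. Therefore

$$\Pr(\cos\vartheta<0)\le\Pr(|\vartheta|>\pi/2)\le2e^{-\pi^2\ell/4}\le2e^{-2\ell}.$$

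The squared modulus in (5) is at most $n|c|^2$, and $2e^{1/4}<3$. So the left side of (5) is at least $-3ne^{-2\ell}|c|^2$. For $t=0$ it is nonnegative.

Apply this bound to the vectors $(a_{li}c_i)_i$, integrate over $t\le t_0$, and sum over $l$. Since $\sum_la_{li}^2\le1$, we obtain

$$c^TWKW^{-1}c\ \ge\ (\sigma-3ne^{-2\ell})|c|^2\ \ge\ \tfrac12\sigma|c|^2.$$

Hence $|WKW^{-1}c|\ge\sigma|c|/2$ for all $c$, and so $\|WK^{-1}W^{-1}\|\le2/\sigma$. The $(i,j)$ entry of this last matrix is $e^{\alpha u\cdot(x_i-x_j)}(K^{-1})_{ij}$. Take $u$ in the direction of $x_i-x_j$. ∎

**Lemma 2.** *If $\operatorname{diam}Z\le9\rho$, then $H[Z,N]$ is within $ne^{-\ell}$ of a matrix of rank $O(\ell^{2d})$.*

**Proof.** Fix a site $x_0$ of $Z$. For $t>t_0$, let $\xi$ be as above, with $\xi=0$ when $t=\infty$. Then

$$g_t(x-y)=\mathbb E\cos\big(\xi\cdot(x-x_0)+\xi\cdot(x_0-y)\big).$$

Let $\Xi=2\sqrt{\ell+\log(4d)}\,/\,t_0$. The probability that some coordinate of $\xi$ exceeds $\Xi$ in absolute value is at most $2d\exp(-\Xi^2t_0^2/4)=e^{-\ell}/2$. Discard this event.

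On the remaining event, every site $x$ of $Z$ satisfies $|\xi\cdot(x-x_0)|\le\Gamma$, where $\Gamma=9d\rho\,\Xi=O(\ell^2)$. Let $p=\lceil e^2\Gamma+\ell+1\rceil$. Replace the cosine by its Taylor polynomial of degree $p-1$ in the quantity $\xi\cdot(x-x_0)$. The error is at most $\Gamma^p/p!\le(e\Gamma/p)^p\le e^{-\ell}/2$.

Now take expectations and integrate over $t>t_0$. For each $y$, the smooth part of $\varphi_l(x-y)$ is within $e^{-\ell}$, on the sites of $Z$, of a polynomial in $x$ of degree less than $p$. These polynomials form a space of dimension at most $p^d$. Since $\sum_l|a_{li}a_{lj}|\le1$, the matrix $H[Z,N]$ is entrywise within $e^{-\ell}$ of a matrix of rank at most $qp^d$. ∎

**Proof of Proposition 1.** We prove parts i and ii under the weaker hypothesis that $\operatorname{diam}X\le7\rho$ and $\operatorname{dist}(X,Y)\ge\rho$. Take

$$\sigma=\frac{\eta}{2\kappa^2},\qquad\ell=\log\frac{10n^2\kappa}{\sigma\eta}.$$

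Then $\ell=O(\log(n\kappa/\eta))$, and the hypothesis of Lemma 1 holds. Let $Z$ consist of the indices at distance less than $\rho$ from $X$. We have $X\subseteq Z$, $Y\cap Z=\emptyset$ and $\operatorname{diam}Z\le9\rho$.

The entries of $K[X,Y]$ are at most $\exp(-\rho^2/t_0^2)\le e^{-\ell}$ in absolute value. By Lemma 2, $A[X,Y]=K[X,Y]+H[X,Y]$ is within $2ne^{-\ell}\le\eta$ of a matrix of rank $O(\ell^{2d})$. This proves part i.

For part ii, let $V=(A+\sigma I)^{-1}$. Then $\|V\|\le\kappa$ and $\|A^{-1}-V\|\le\sigma\kappa^2=\eta/2$. The identity $V=K^{-1}-K^{-1}HV$ gives

$$V[X,Y]=K^{-1}[X,Y]-K^{-1}[X,N\setminus Z]\,H[N\setminus Z,N]\,V[N,Y]-K^{-1}[X,Z]\,H[Z,N]\,V[N,Y].$$

By Lemma 1, the first two terms have norms at most $2ne^{-\ell}/\sigma$ and $2n^2\kappa e^{-\ell}/\sigma$. By Lemma 2, the third is within $n\kappa e^{-\ell}/\sigma$ of a matrix of rank $O(\ell^{2d})$. These errors total at most $5n^2\kappa e^{-\ell}/\sigma=\eta/2$. This proves part ii.

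For part iii, let $\operatorname{diam}X\le\rho\le\operatorname{dist}(X,Y)$. Let $F_1$ and $F_2$ consist of the indices of $F$ at distance less than $\rho/3$ and less than $2\rho/3$ from $X$, respectively. With $V'=A[F]^{-1}$, the block in question equals

$$\begin{aligned}A[X,Y]&-A[X,F\setminus F_1]\;V'[F\setminus F_1,F]\;A[F,Y]\\&-A[X,F_1]\;V'[F_1,F\setminus F_2]\;A[F\setminus F_2,Y]\\&-A[X,F_1]\;V'[F_1,F_2]\;A[F_2,Y].\end{aligned}$$

In each of the pairs $(X,F\setminus F_1)$, $(F_1,F\setminus F_2)$ and $(F_2,Y)$, the first set has diameter at most $7\rho/3$ and the distance is at least $\rho/3$. So each of the four terms has a factor covered by part i for $A$, or by part ii for $A[F]$. The norms of its other factors have product at most $n^2\kappa$. Apply parts i and ii with $\eta/(4n^2\kappa)$ in place of $\eta$, and add the four ranks. ∎

## 4. A BOUND ON THE NUMBER OF SIGNATURES

We return to spatial instances. Put $E=N\setminus F$ and $\Lambda=3n\kappa$. Call a symmetric matrix $C$ indexed by $E$ *compressible* if it has two properties:

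- its eigenvalues lie in $[1/\Lambda,\Lambda]$;
- for every $S\subseteq E$ and every $0<\eta\le1/2$, each block of $C$ or of $C[S]^{-1}$ indexed by a separated pair has $\operatorname{rank}_\eta$ at most $c_0\log^{2d}(n\kappa/\eta)$.

Here $c_0$ is a sufficiently large constant that depends on $d$ and $q$.

**Lemma 3.** *Let $F'\subseteq F$. Then $C=B(F',E)$ and $C^{-1}$ are compressible.*

**Proof.** By (3) and interlacing, the eigenvalues of $C$ lie in $[1/\kappa,n]$. Also by (3), $C[S]^{-1}$ is a principal submatrix of $A[F'\cup S]^{-1}$, and

$$\big(C^{-1}[S]\big)^{-1}=B\big(F'\cup(E\setminus S),\,S\big).$$

Apply parts ii and iii of Proposition 1 to principal submatrices of $A$. The case $S=E$ covers the blocks of $C^{-1}$ and $C$ themselves. ∎

We use a shifted dyadic subdivision, as in Arora (1998). Choose a *shift* $a\in\{0,\dots,\Delta-1\}$ and add $(a,\dots,a)$ to every site. The sites then lie in the *root* $[0,2\Delta)^d$. A *cube* means a half-open dyadic subcube of the root with side at least 1. For a cube $Q$, we write $3Q$ and $7Q$ for the concentric half-open boxes with three and seven times its side. If the sites of $X$ lie in $Q$ and those of $Y$ lie outside $3Q$, then $(X,Y)$ is separated.

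Let $m$ be the least power of two with $m\ge k^{1/d}$. For a cube $R$ of side $h$, put $h'=\max\{1,h/m\}$. The *rim* of $R$ is the union of its subcubes of side $h'$ that touch its boundary. The *weight* $\omega_i$ of an index $i$ is the number of cubes of side $h$, with $m<h\le\Delta$, whose rim contains $x_i$. Put

$$\omega(S)=\sum_{i\in S}\omega_i,\qquad b=\frac{2dk\log_2\Delta}{m}.$$

**Lemma 4.** *For each $k$-element set $S\subseteq E$, some shift gives $\omega(S)\le b$.*

**Proof.** Choose the shift uniformly at random. For each side $h\le\Delta$, each coordinate of a site is uniform modulo $h$. If $h>m$, the site therefore lies in the rim of its cube of side $h$ with probability at most $2d/m$. There are at most $\log_2\Delta$ such values of $h$, so the mean of $\omega(S)$ is at most $b$. ∎

Let $E_R$ be the set of indices in $E$ whose sites lie in $R$, and let $\bar E_R=E\setminus E_R$. The *signature* of $S\subseteq E_R$ with respect to $C$ is

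$$M_R(S)=C[\bar E_R,S]\;C[S]^{-1}\,C[S,\bar E_R].$$

It carries all the influence of $S$ on choices made outside $R$. Indeed, for $T\subseteq\bar E_R$,

$$\log\det C[S\cup T]=\log\det C[S]+\log\det\big(C[T]-M_R(S)[T]\big).\tag{6}$$

The next proposition is the key to the running time.

**Proposition 2.** *Let $C$ be compressible, and let $e^{-O(L)}\le\delta\le1$. For every shift and every cube $R$, the sets $S\subseteq E_R$ with $\omega(S)\le b$ can be divided into at most*

$$\exp\!\big(O(k^{1-1/d}L^{4d+3})\big)$$

*classes, so that $\|M_R(S)-M_R(S')\|\le\delta/2$ whenever $S$ and $S'$ are in the same class.*

**Proof.** Signatures at the root are empty, so let $R$ have side $h\le\Delta$. Put $\eta=\delta/(20n^2\Lambda^3)$. Let $r$, with $1\le r\le n$ and $r=O(L^{2d})$, bound the ranks in the definition of compressibility for this $\eta$. We assign to each $S$ a short record that nearly determines its signature.

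*Cells.* Call a cube $Q$ *interior* if it has side at least $h'$ and is maximal subject to $3Q\subseteq R$. The interior cubes partition the part of $R$ outside the rim. The parent of an interior cube touches the boundary of $R$, so there are $O(m^{d-1})$ interior cubes of each side length. Hence there are $O(m^{d-1}L)$ in all.

Let $J$ be the set of indices of $S$ whose sites lie in the rim. If $h>m$, then $|J|\le\omega(S)\le b$. If $h\le m$, the rim consists of at most $2dm^{d-1}$ unit cubes, each containing at most one site.

The *cells* are the interior cubes together with the unit cubes that contain the sites of $J$. They are disjoint, they cover the sites of $S$, and their number is at most some

$$\beta=O(k^{1-1/d}L).$$

The record begins with $J$, for which there are at most $(n+1)^\beta$ possibilities. From now on $J$ is fixed, and so are the cells.

*Reduction to a small matrix.* For an interior cube $Q$, the pair $(E_Q,\bar E_R)$ is separated. We may therefore choose a matrix $U_Q$, with at most $r$ orthonormal columns, such that

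$$\big\|(I-U_QU_Q^T)\,C[E_Q,\bar E_R]\big\|\le\eta.$$

For a cell that comes from $J$, let $U_Q=(1)$. Let $E'$ be the union of the sets $E_Q$ over all cells. Let $U$ be the block diagonal matrix formed from the $U_Q$, and put $\Psi=U^TC[E',\bar E_R]$. Then $\|\Psi\|\le\Lambda$ and $\|C[E',\bar E_R]-U\Psi\|\le\sqrt n\,\eta$. Both $U$ and $\Psi$ depend on $S$ only through $J$.

Let $\Pi_S$ be $C[S]^{-1}$ padded with zeros so that it is indexed by $E'$, and put $G_S=U^T\Pi_SU$. Then $\|G_S\|\le\|\Pi_S\|\le\Lambda$. Since $M_R(S)=C[\bar E_R,E']\,\Pi_S\,C[E',\bar E_R]$, we have

$$\|M_R(S)-\Psi^TG_S\Psi\|\le2\sqrt n\,\Lambda^2\eta.\tag{7}$$

The symmetric matrix $G_S$ has order at most $n$. It has one block, of size at most $r\times r$, for each pair of cells. Recording all these blocks would take about $\beta^2r^2$ numbers. We show that $O(\beta r^2L)$ numbers suffice.

*Near pairs.* Call cells $Q$ and $Q'$ *near* if $Q'$ meets $3Q$ and $Q$ meets $3Q'$. A cell that is at least as large as $Q$ and meets $3Q$ contains one of the $3^d$ translates of $Q$ that make up $3Q$. Cells are disjoint, so there are at most $3^d\beta$ unordered near pairs. We record the entries of their blocks, rounded toward zero to multiples of $\eta$.

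*Far pairs.* Consider each cube $P\subseteq R$ that contains a cell. Let $\mathcal X(P)$ be the set of cells contained in $P$. Let $\mathcal Y(P)$ be the set of cells that meet $7P$ but not $3P$.

Every pair of cells that is not near belongs, in one of its two orders, to some $\mathcal X(P)\times\mathcal Y(P)$. To see this, suppose that $Q'$ does not meet $3Q$, and take the largest cube $P\supseteq Q$ such that $Q'$ does not meet $3P$. Since $Q'\subseteq R$, the cube $P$ is properly contained in $R$. For its parent $P'$, the cell $Q'$ meets $3P'$, and $3P'\subseteq7P$.

The submatrix of $G_S$ indexed by $\mathcal X(P)\times\mathcal Y(P)$ is obtained from a separated block of $C[S]^{-1}$ by multiplying on each side by a matrix of norm at most 1. By the singular value decomposition, it is therefore within $\eta$ of a product $V_1V_2^T$, where $V_1$ and $V_2$ have $r$ columns and entries of absolute value at most $\sqrt\Lambda$. We record these entries, again rounded toward zero to multiples of $\eta$. There are at most $r^2(|\mathcal X(P)|+|\mathcal Y(P)|)$ of them.

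Now consider the cubes $P$ of one side length. There are at most $\beta$ of them, and $\sum_P|\mathcal X(P)|\le\beta$. A cell no larger than these cubes meets $7P$ for at most $7^d$ of them. Each $7P$ meets at most $7^d$ larger cells, by disjointness. Hence $\sum_P|\mathcal Y(P)|\le2\cdot7^d\beta$. There are $O(L)$ side lengths, so the record holds $O(\beta r^2L)$ numbers in all.

*The classes.* Each recorded number takes one of $O(\Lambda/\eta)=e^{O(L)}$ values. The number of records, including the choice of $J$, is therefore

$$\exp\!\big(O(\beta r^2L^2)\big)=\exp\!\big(O(k^{1-1/d}L^{4d+3})\big).$$

A record determines every entry of $G_S$ to within $\eta+2r\sqrt\Lambda\,\eta\le3n\Lambda\eta$. If $S$ and $S'$ have the same record, it follows that $\|G_S-G_{S'}\|\le6n^2\Lambda\eta$. By (7),

$$\|M_R(S)-M_R(S')\|\le6n^2\Lambda^3\eta+4\sqrt n\,\Lambda^2\eta\le10n^2\Lambda^3\eta=\delta/2.\qquad∎$$

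## 5. THE ALGORITHM

We describe the algorithm for maximizing, over the $k$-element subsets $S$ of $E$, a function of the form

$$\Phi(S)=\pm\log\det C_1[S]\pm\log\det C_2[S],\tag{8}$$

where $C_1$ and $C_2$ are compressible and the signs are fixed. A single term is obtained by taking $C_2=I$. Each set now has two signatures, one for each matrix. Put

$$\varepsilon_0=e^{-2L},\qquad\delta=\frac{\varepsilon_0}{16n^3\Lambda(\log_2\Delta+2)}.$$

Values of $\Phi$ are computed to within $\delta$, and entries of signatures to within $\delta/4$.

For each of the $\Delta$ shifts, we visit the cubes $R$ with $E_R\ne\emptyset$ in order of increasing side. At each one we build a list $\mathcal L(R)$ of subsets of $E_R$ as follows.

1. If $R$ is a unit cube, the *candidates* are $\emptyset$ and the singleton $E_R$. Otherwise, they are all unions formed by taking one member from the list of each visited child of $R$.
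2. Remove the candidates with $|S|>k$ or $\omega(S)>b$.
3. Scan the remaining candidates in nonincreasing order of their computed value of $\Phi$. Append $S$ to $\mathcal L(R)$ unless it is dominated by a set $S'$ already on the list. Here $S'$ *dominates* $S$ if the two sets have the same size and the same weight, and their corresponding computed signatures differ by at most $\delta$ in every entry.

The output is a $k$-element set of greatest computed value among the root lists of all shifts.

The algorithm compares signatures directly. The cells, ranks and records of Section 4 appear only in its analysis.

**Proposition 3.** *The algorithm maximizes (8) to within $\varepsilon_0$, and it runs in time (4).*

**Proof.** Take an optimal set $S^*$, and use Lemma 4 to choose a shift with $\omega(S^*)\le b$. We follow the computation for this shift while modifying a set $\hat S$, which is initially $S^*$. We maintain three properties: $|\hat S|=k$; $\omega(\hat S)\le b$; and $\hat S\cap E_R\in\mathcal L(R)$ for each visited cube $R$ that is not contained in a larger visited cube.

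When $R$ is visited, $S=\hat S\cap E_R$ is a candidate, and it survives Step 2. If it is appended, nothing needs to change. Otherwise it is dominated by some $S'\in\mathcal L(R)$, and we replace $S$ by $S'$ within $\hat S$. This preserves the size, the weight, and the part $T$ of $\hat S$ outside $R$. So all three properties continue to hold.

We now bound the loss from one replacement. The scanning order gives $\Phi(S')\ge\Phi(S)-2\delta$. For $C=C_1$ or $C=C_2$, the true signatures of $S$ and $S'$ differ by at most $2\delta$ in each entry, and hence by at most $2n\delta$ in norm. The matrices $C[T]-M_R(S)[T]$ and $C[T]-M_R(S')[T]$ are Schur complements in principal submatrices of $C$, so their eigenvalues are at least $1/\Lambda$. By Weyl's inequality, their log determinants differ by at most $2n^2\Lambda\delta$.

By (6), the replacement lowers $\Phi(\hat S)$ by at most $2\delta+4n^2\Lambda\delta\le6n^2\Lambda\delta$. At most $n(\log_2\Delta+2)$ cubes are visited, so the total loss is less than $\varepsilon_0/2$. At the end, $\hat S$ is on the root list. The final selection loses at most another $2\delta\le\varepsilon_0/2$. This proves the claim about accuracy.

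For the running time, consider two sets on one list that have equal size and weight. For at least one of $C_1$ and $C_2$, their true signatures differ by more than $\delta/2$ in some entry. They therefore lie in different classes of Proposition 2 for that matrix. So the length of a list is at most $(k+1)(b+1)$ times the square of the bound in Proposition 2.

A cube has at most $2^d$ children, so the numbers of candidates and comparisons are also of the form (4). All matrices that must be inverted have eigenvalues in $[1/\Lambda,\Lambda]$. Each numerical evaluation therefore needs only $O(L)$ bits of each input entry, and takes time polynomial in $n$ and $L$. The numbers of shifts and cubes are $e^{O(L)}$. ∎

**Proof of Theorem 1.** Write $D=F\cup S$ with $S\subseteq E$. We express each criterion through a function of the form (8) in which the matrices and their inverses are all compressible. If $k=s-f$, Proposition 3 then applies directly. If $k=n-s$, we optimize over the complement $E\setminus S$, using Jacobi's identity

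$$\det C[S]=\det C\cdot\det C^{-1}[E\setminus S].$$

Throughout, $C_1=B(F,E)$. Note that $\varepsilon_0\le\varepsilon^2/(4n^2)$.

For part i, the entropy of $D$ is $\log\det A[F]+\log\det C_1[S]$, and Lemma 3 applies. Either sign is allowed in (8).

For part ii, Jacobi's identity gives $\det A[N\setminus D]=\det A[E]\cdot\det C_2[S]$, where $C_2=B(\emptyset,E)^{-1}$. So twice the mutual information equals $\log\det C_1[S]+\log\det C_2[S]$ plus a constant. Lemma 3 applies again.

For part iii, let $\tau=\varepsilon/n^2$. Let $y$ be a normal vector with covariance $A$, and put $z=\sqrt\tau\,y+w$, where $w$ is an independent standard normal vector. Assign both $y_i$ and $z_i$ to the site $x_i$.

The joint covariance of $(y,z)$ is spatial with $q+1$ components. The extra component has kernel $g_0$ and carries the terms $\nu_i$, which is possible because the original sites are distinct. The diagonal entries are at most 2. The least eigenvalue is at least $1/(3\kappa)$, because

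$$\operatorname{Var}(u\cdot y+v\cdot z)\ \ge\ \frac{|u+\sqrt\tau\,v|^2}{\kappa}+|v|^2\ \ge\ \frac{|u|^2+|v|^2}{3\kappa}.$$

Let $C_2$ be the conditional covariance of $y_E$ given $y_F$ and $z$. Its eigenvalues lie in $[1/(3\kappa),n]$. The proof of Lemma 3, applied to one half of the joint covariance, shows that $C_2$ and $C_2^{-1}$ are compressible.

Now evaluate the determinant of the covariance of $(y_D,z)$ by (3) in two ways:

$$\det A[F]\,\det C_1[S]\,\det\big(I+\tau B(D,N\setminus D)\big)=\det\operatorname{Cov}(y_F,z)\,\det C_2[S].$$

So maximizing $\log\det C_1[S]-\log\det C_2[S]$ is the same as minimizing

$$\chi(D)=\tau^{-1}\log\det\big(I+\tau B(D,N\setminus D)\big).$$

Proposition 3 minimizes $\chi$ to within $\varepsilon_0/\tau\le\varepsilon/4$. The matrix $B(D,N\setminus D)$ is positive definite with trace at most $n$. Applying $\lambda-\lambda^2/2\le\log(1+\lambda)\le\lambda$ to the eigenvalues of $\tau B(D,N\setminus D)$ gives

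$$0\le\operatorname{tr}B(D,N\setminus D)-\chi(D)\le\tau n^2/2=\varepsilon/2.$$

Hence the total prediction variance of the output is within $\varepsilon$ of the minimum. ∎

## 6. REMARKS

A fixed number of linear side constraints, such as budgets, can be added to Theorem 1 if their coefficients are integers of absolute value $e^{O(L)}$. We require a dominating set to have the same left-hand sides as the set it replaces, and we check the constraints at the root. This multiplies the list lengths by $e^{O(L)}$.

The results concern model-based covariances of the form (1). They do not cover unrestricted sample covariance matrices, or compactly supported models such as the spherical one. The proof of accuracy in Proposition 3 uses only the eigenvalue bounds, so the algorithm remains correct for such matrices. Only the bound on its running time is lost.

Finally, (4) is an asymptotic bound, and we have not implemented the algorithm. In the plane the power of $L$ is 11, so the bound says nothing about networks of the sizes solved today. It would be useful to reduce this power, and to learn whether the dominance test of Section 5 helps in practice when combined with the upper bounds now used in branch-and-bound.

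## REFERENCES

H. AL-THANI AND J. LEE. 2023. Tridiagonal Maximum-Entropy Sampling and Tridiagonal Masks. *Discr. Appl. Math.* **337**, 120–138.

N. ANGLEITNER, M. FAUSTMANN AND J. M. MELENK. 2021. $\mathcal H$-Inverses for RBF Interpolation. arXiv:2109.05763.

K. M. ANSTREICHER. 2020. Efficient Solution of Maximum-Entropy Sampling Problems. *Opns. Res.* **68**, 1826–1835.

S. ARORA. 1998. Polynomial Time Approximation Schemes for Euclidean Traveling Salesman and Other Geometric Problems. *J. ACM* **45**, 753–782.

M. BEBENDORF AND W. HACKBUSCH. 2003. Existence of $\mathcal H$-Matrix Approximants to the Inverse FE-Matrix of Elliptic Operators with $L^\infty$-Coefficients. *Numer. Math.* **95**, 1–28.

R. BEIER AND B. VÖCKING. 2006. Typical Properties of Winners and Losers in Discrete Optimization. *SIAM J. Comput.* **35**, 855–881.

M. DE BERG, H. L. BODLAENDER, S. KISFALUDI-BAK, D. MARX AND T. C. VAN DER ZANDEN. 2018. A Framework for ETH-Tight Algorithms and Lower Bounds in Geometric Intersection Graphs. arXiv:1803.10633.

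W. F. CASELTON AND J. V. ZIDEK. 1984. Optimal Monitoring Network Designs. *Statist. Prob. Lett.* **2**, 223–227.

J. M. COMBES AND L. THOMAS. 1973. Asymptotic Behaviour of Eigenfunctions for Multiparticle Schrödinger Operators. *Comm. Math. Phys.* **34**, 251–270.

P. P. EWALD. 1921. Die Berechnung optischer und elektrostatischer Gitterpotentiale. *Ann. Phys.* **369**, 253–287.

M. FAMPA AND J. LEE. 2022. *Maximum-Entropy Sampling: Algorithms and Application*. Springer.

M. FAMPA AND J. LEE. 2026. Faster Dynamic Programming for Tridiagonal Maximum-Entropy Sampling. arXiv:2610.08466.

W. HACKBUSCH. 1999. A Sparse Matrix Arithmetic Based on $\mathcal H$-Matrices, Part I. *Computing* **62**, 89–108.

H. HARBRECHT, M. MULTERER, O. SCHENK AND C. SCHWAB. 2022. Multiresolution Kernel Matrix Algebra. arXiv:2211.11681.

R. IMPAGLIAZZO, R. PATURI AND F. ZANE. 2001. Which Problems Have Strongly Exponential Complexity? *J. Comput. Syst. Sci.* **63**, 512–530.

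C.-W. KO, J. LEE AND M. QUEYRANNE. 1995. An Exact Algorithm for Maximum Entropy Sampling. *Opns. Res.* **43**, 684–691.

A. KRAUSE, A. SINGH AND C. GUESTRIN. 2008. Near-Optimal Sensor Placements in Gaussian Processes. *J. Mach. Learn. Res.* **9**, 235–284.

Y. LI AND W. XIE. 2020. Best Principal Submatrix Selection for the Maximum Entropy Sampling Problem: Scalable Algorithms and Performance Guarantees. arXiv:2001.08537.

S. MAHALANABIS AND D. ŠTEFANKOVIČ. 2012. Subset Selection for Gaussian Markov Random Fields. arXiv:1209.5991.

D. MARX AND A. SIDIROPOULOS. 2014. The Limited Blessing of Low Dimensionality. In *Proc. 30th Symposium on Computational Geometry*. arXiv:1612.01171.

K. MULMULEY, U. V. VAZIRANI AND V. V. VAZIRANI. 1987. Matching Is as Easy as Matrix Inversion. *Combinatorica* **7**, 105–113.

A. NIKOLOV. 2015. Randomized Rounding for the Largest Simplex Problem. In *Proc. 47th ACM Symposium on Theory of Computing*, 861–870.

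N. OHSAKA. 2024. On the Parameterized Intractability of Determinant Maximization. *Algorithmica* **86**.

P. D. SAMPSON AND P. GUTTORP. 1992. Nonparametric Estimation of Nonstationary Spatial Covariance Structure. *J. Am. Statist. Assoc.* **87**, 108–119.

F. SCHÄFER, T. J. SULLIVAN AND H. OWHADI. 2017. Compression, Inversion, and Approximate PCA of Dense Kernel Matrices at Near-Linear Computational Complexity. arXiv:1706.02205.

I. J. SCHOENBERG. 1938. Metric Spaces and Completely Monotone Functions. *Ann. Math.* **39**, 811–841.

M. C. SHEWRY AND H. P. WYNN. 1987. Maximum Entropy Sampling. *J. Appl. Statist.* **14**, 165–170.
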